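# Eliciting the Best Objects of an Ordinal Ranking without Learning its GAI-Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who ranks a combinatorial set of objects over $n$ variables and who only answers pairwise comparisons. The ranking has a GAI-decomposition of treewidth at most $t$, whose scopes and values are both hidden. We show that the best objects can be found exactly and deterministically, in polynomial time for fixed $t$. For bounded domains, the first object costs $O(n^{t+2})$ comparisons and each further one costs $O(n^{t+1})$. The algorithm needs only ordinal independence, and it accommodates hard constraints. The exponent is optimal up to an additive constant: $\Omega(n^t)$ comparisons are necessary, and $\Omega(n^{t+1})$ with constraints when $t\ge2$. The algorithm never builds a simple decomposition, and we show that building one is NP-hard, even if the ranking has treewidth 1 and treewidth $n^{1-\eta}$ is accepted.

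## 1 INTRODUCTION

A configurator or a recommender system has to find the few objects which its user likes best among exponentially many. Generalised additively independent (GAI) decompositions [1, 14] make this possible when the utility is a sum of local tables arranged in a graph of small treewidth, since dynamic programming then applies. However, a user can rarely name these tables or fill them in. What she can do is say which of two objects she prefers.

Classical elicitation procedures for GAI models take the scopes of the tables as given [6, 14]. Bigot, Fargier, Mengin and Zanuttini [2] dropped this assumption. They showed that rankings with a decomposition of constant degree are PAC-learnable from ordinal examples, by linear programming. Their stated goal was a structure simple enough to ease optimization, and they proposed active elicitation as a next step. But their learner may return a model of unbounded treewidth, and a model which orders most pairs correctly may miss the best object. Sparse structures have since been fitted by kernel methods [17], and query learning has been studied for CP-nets [23]. Neither line of work yields the exact optimum of a hidden GAI model.

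The closest general result is due to Cohen-Addad et al. [9], who build on [19]. They optimize a hidden linear function over any family $\mathcal F$ of subsets of an $N$-element set with $O(N\log^2N\log|\mathcal F|)$ comparisons. For our problem this gives $O(n^{t+2}\log^2 n)$ comparisons, but exponential time. Polynomial-time comparison algorithms are known for matroids, matchings and paths [9], and for symmetric submodular functions [11]. Local search needs only comparisons, but it can take exponentially many steps already at pathwidth three [21]. Finally, a tree decomposition can be recovered from independence tests [22], but a single such test may cost exponentially many comparisons (Example 2).

In this paper, we show that *bounded treewidth makes exact top-$K$ optimization polynomial even when the structure is unknown and only comparisons are available*. To our knowledge, no such algorithm was known before. We also determine the number of comparisons needed, up to an additive constant in the exponent, and we show that the route through a simple learnt decomposition is NP-hard. It was known in other settings that eliciting an optimum can be easier than learning [3], and that a decomposition can be exploited without being found [10]. Here, the algorithm does not even see the function to be optimized.

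Section 2 defines the setting, and Section 3 introduces our data structure and its update. Section 4 gives the elicitation algorithm, then a learner which answers later requests without the user. Section 5 proves the lower bounds, and Section 6 the hardness of finding a simple decomposition. Section 7 concludes.

## 2 GAI-DECOMPOSITIONS AND INDEPENDENCE

Let $X=\{X_1,\dots,X_n\}$ be a set of variables with arbitrarily ordered domains of size at most $d$, where $d\ge2$. Let $\chi$ be the set of all *objects*, that is, of all assignments to $X$. We write $o[Z]$ for the restriction of $o$ to $Z\subseteq X$, and we concatenate assignments to disjoint sets of variables.

A *GAI-decomposition* is an expression $u(o)=\sum_i u_i(o[Z_i])$ with real-valued tables $u_i$. It *induces* the ranking defined by $o\succeq o'\Leftrightarrow u(o)\ge u(o')$. Its *degree* is $\max_i|Z_i|$, and its *graph* joins two variables when they share a scope $Z_i$.

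A *tree decomposition* of a graph is a tree of vertex sets, called *bags*, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The graph has *treewidth* at most $t$ if it has such a decomposition with bags of size at most $t+1$. The treewidth of a GAI-decomposition is that of its graph. Every clique lies in a bag, so treewidth $t$ implies degree at most $t+1$.

We assume $1\le t<n$ throughout. A graph of treewidth at most $t$ then has a *smooth* tree decomposition, in which all bags have exactly $t+1$ vertices and adjacent bags share exactly $t$ [5].

We allow a known set of hard *constraints*, each given by a scope and a table of permitted tuples. The set of feasible objects is written $F$ and is assumed nonempty. For a partial assignment $\sigma$, we write $F_\sigma$ for the set of feasible objects which extend $\sigma$. The user has a complete preorder $\succeq$ on $F$. A *comparison* presents two feasible objects, and returns which of $\succ,\sim,\prec$ holds between them.

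Our algorithm uses only the following ordinal property.

**Definition 1 (width).** *A* separation *of a graph $\Gamma$ on $X$ is a partition $(A,S,B)$ of $X$, with possibly empty parts, such that no edge joins $A$ to $B$. We call $\Gamma$ an* independence graph *for the constraints and $\succeq$ if:*

1. *the scope of each constraint is a clique of $\Gamma$;*
2. *for each separation $(A,S,B)$ and all assignments $a,a'$ to $A$, $\sigma$ to $S$, and $b,b'$ to $B$,*
$$a\sigma b\succeq a'\sigma b\iff a\sigma b'\succeq a'\sigma b'$$
*holds whenever these four objects are feasible.*

*The* width *of the problem is the least treewidth of an independence graph.*

Suppose that $\succeq$ is induced by a GAI-decomposition $u$. Joining the variables which share a table or a constraint gives an independence graph, because $u(a\sigma b)-u(a'\sigma b)$ does not depend on $b$. So without constraints, the width is at most the treewidth of *any* decomposition which induces $\succeq$. It can be smaller, since some rankings satisfy Definition 1 for the edgeless graph and have no additive representation [24]. Note also that adding unary constraints preserves every independence graph.

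## 3 REPRESENTATION OF BEST COMPLETIONS

In this section, $>$ is a linear order on $F$ with an independence graph $\Gamma$ of treewidth at most $t$. We write $\mathrm{best}(F')$ for the greatest element of $F'\subseteq F$. We put $\mathrm{best}(\emptyset)=\bot$, and regard $\bot$ as smaller than every object.

**Definition 2 (graft).** *For objects $z,x,y$, the object $\mathrm{graft}(z;x\to y)$ agrees with $y$ on the variables where $x$ and $y$ differ, and with $z$ on all the others.*

This is a discrete analogue of the step $z+(y-x)$ of differential evolution [25]. It serves the same purpose as partition crossover [26], but does not need the graph.

**Lemma 1.** *Let $(A,S,B)$ be a separation of $\Gamma$, and let $\sigma$ be an assignment to $S$. Let $\alpha$ assign one variable of $A$, and let $\gamma$ assign one variable of $B$. If $F_{\sigma\alpha\gamma}\neq\emptyset$, then*
$$\mathrm{best}(F_{\sigma\alpha\gamma})=\mathrm{graft}\big(\mathrm{best}(F_{\sigma\gamma});\ \mathrm{best}(F_\sigma)\to\mathrm{best}(F_{\sigma\alpha})\big).$$

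*Proof.* No constraint meets both $A$ and $B$. Hence $F_\sigma=\{a\sigma b\mid a\in P,\ b\in Q\}$ for some sets $P,Q$ of assignments. By Definition 1, applied to $(A,S,B)$ and to $(B,S,A)$, the order $>$ induces a linear order on $P$ which does not depend on $b$, and one on $Q$ which does not depend on $a$. The best object of any nonempty subproduct is therefore obtained by maximizing each factor separately.

Let $a$ be the greatest element of $P$, and $a'$ the greatest one which extends $\alpha$. Define $b,b'$ likewise from $Q$ and $\gamma$. The best objects of $F_\sigma$, $F_{\sigma\alpha}$, $F_{\sigma\gamma}$ and $F_{\sigma\alpha\gamma}$ are $a\sigma b$, $a'\sigma b$, $a\sigma b'$ and $a'\sigma b'$, respectively. Finally, $\mathrm{graft}(a\sigma b';a\sigma b\to a'\sigma b)=a'\sigma b'$. □

**Example 1.** *Let $\Gamma$ be the path $X_1,\dots,X_5$, and let $\sigma$ be $X_3=0$. Suppose that the best extension of $\sigma$ is $00000$, that it becomes $11000$ if we require $X_1=1$, and that it becomes $00011$ if we require $X_5=1$. Then it is $11011$ if we require both.*

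The separations are unknown, so we keep one candidate for every small partial assignment. Keeping a small set of witnesses and updating it by a ternary operation is reminiscent of the algorithm of Bulatov and Dalmau for Mal'tsev constraints [7]. From now on, we fix a smooth tree decomposition of $\Gamma$, which is used *in the analysis only*.

**Definition 3 (catalogue).** *An* index *is an assignment to $t$ variables (a* short *index) or to $t+1$ variables (a* long *index). It is* aligned *if its variables lie in one bag. A* catalogue *for $F$ maps each index $\tau$ to an element $T(\tau)$ of $F_\tau\cup\{\bot\}$. It is* exact *for $(F,>)$ if $T(\tau)=\mathrm{best}(F_\tau)$ for every aligned $\tau$.*

Most entries of an exact catalogue may be suboptimal, and we cannot tell which ones are reliable. Nevertheless, Algorithm 1 turns an exact catalogue for $F$ into one for $F_\alpha$, where $\alpha$ fixes the value of one variable. It processes the short indexes from best to worst, as in Dijkstra's algorithm.

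**Algorithm 1: Restrict$(T,>,\alpha)$**

```
T'(τ) ← ⊥ for every index τ; all short indexes are unmarked
for each long index β with T(β) ≠ ⊥ do Offer(T(β), β)
while some unmarked short index σ has T'(σ) ≠ ⊥ do
    choose such a σ with T'(σ) greatest; mark σ; y ← T'(σ)
    for each long index β extending σ do
        if T(σ) ≠ ⊥ and T(β) ≠ ⊥ then
            Offer(graft(T(β); T(σ) → y), β)
return T'

Offer(c, β):
    if c is in F and extends both α and β then
        for τ = β and for each short restriction τ of β do
            T'(τ) ← max(T'(τ), c)
```

**Proposition 1.** *If $T$ is exact for $(F,>)$, then Restrict returns an exact catalogue for $(F_\alpha,>)$. It evaluates $>$ on $O((nd)^{t+1})$ pairs, all of them feasible.*

*Proof.* For an index $\tau$, let $y_\tau=\mathrm{best}(F_\tau\cap F_\alpha)$. By the test in Offer, $T'$ is always a catalogue for $F_\alpha$. In particular $T'(\tau)\le y_\tau$, and entries never decrease.

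Call an aligned long index $\beta$ *settled* once Offer$(y_\beta,\beta)$ has been executed. We use the following observation repeatedly.

$(\ast)$ Let $\sigma$ be a short index whose variables lie in a bag $C$, with $y_\sigma\ne\bot$. Then $\beta=y_\sigma[C]$ satisfies $y_\beta=y_\sigma$. Hence $T'(\sigma)=y_\sigma$ as soon as $\beta$ is settled.

We show that the while loop maintains the following invariant.

(I) Every marked aligned index $\sigma$ satisfied $T'(\sigma)=y_\sigma$ when it was marked.

*Claim.* Suppose that (I) holds when the loop condition is tested. Then for every aligned long index $\beta$ with $y_\beta\ne\bot$, either $\beta$ is settled, or some unmarked short index $\rho$ has $T'(\rho)\ge y_\beta$.

Let $V$ be the variable assigned by $\alpha$, and root the tree decomposition at a bag containing $V$. The variables of $\beta$ form a bag $C$, and we prove the claim by induction on the depth of $C$.

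If $V\in C$, then $\beta$ extends $\alpha$. So $y_\beta=T(\beta)$, and $\beta$ was settled before the loop.

Otherwise, $C$ has a parent $C'$. Put $S=C\cap C'$, and write $\beta=\sigma\gamma$, where $\sigma=\beta[S]$. Let $B$ consist of the variables outside $S$ which occur in the subtree rooted at $C$, and let $A=X\setminus(S\cup B)$. Then $(A,S,B)$ is a separation, and $\gamma$ assigns a variable of $B$. Moreover $V\in A$, because $V$ lies in the root bag but not in $C$.

Let $\beta'=y_\sigma[C']$, so that $y_{\beta'}=y_\sigma\ge y_\beta$. There are three cases.

- If $\beta'$ is not settled, the induction hypothesis gives an unmarked $\rho$ with $T'(\rho)\ge y_{\beta'}\ge y_\beta$.
- If $\beta'$ is settled and $\sigma$ is unmarked, then $T'(\sigma)=y_\sigma$ by $(\ast)$, and we take $\rho=\sigma$.
- If $\sigma$ is marked, then by (I) the algorithm has offered $\mathrm{graft}(T(\beta);T(\sigma)\to y_\sigma)$ to $\beta$. Since $T$ is exact, Lemma 1 shows that this object is $y_\beta$. So $\beta$ is settled.

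This proves the claim. Now suppose that the next index $\sigma$ to be marked is aligned, with its variables in a bag $C$. We have $y_\sigma\ge T'(\sigma)\ne\bot$, so the claim applies to $\beta=y_\sigma[C]$. If $\beta$ is settled, then $T'(\sigma)=y_\sigma$ by $(\ast)$. If not, the choice of $\sigma$ gives $T'(\sigma)\ge T'(\rho)\ge y_\sigma$, and equality holds again. Thus (I) is maintained.

When the loop ends, the second alternative of the claim is impossible. Hence all aligned long indexes with $y_\beta\ne\bot$ are settled. Together with $(\ast)$, this gives $T'(\tau)=y_\tau$ for every aligned $\tau$ with $y_\tau\neq\bot$. The remaining aligned entries are $\bot$, as required.

There are at most $(nd)^{t+1}/(t+1)!$ long indexes, and each is passed to Offer at most $t+2$ times. Keep the unmarked short indexes in a Fibonacci heap [12]. Each call to Offer then costs $O(t)$ amortized comparisons. There are at most $(nd)^t/t!$ extractions, each of amortized cost $O(t\log(nd))$. The total is $O((nd)^{t+1})$. □

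Catalogues can also be merged. If a set is partitioned into subsets which have exact catalogues for the same order, then their entrywise maximum is exact for the whole set.

## 4 ELICITATION AND LEARNING

### 4.1 Algorithm

Restrict needs an exact catalogue to start from. We first build one for a lexicographic order, which requires no comparison. We then turn this order into the user's, one variable at a time.

For $j=0,\dots,n$, let $>_j$ be the linear order which compares two feasible objects by the following criteria, each breaking the ties left by the previous one:

1. their values on $(X_{j+1},\dots,X_n)$, lexicographically;
2. the user's preference $\succeq$;
3. their values on $(X_1,\dots,X_n)$, lexicographically.

Thus $>_0$ does not depend on the user, and $>_n$ is $\succeq$ with its ties broken. Evaluating $>_j$ costs at most one comparison.

A *top-$K$ list* is a sequence $o_1\succeq\dots\succeq o_K$ of distinct feasible objects such that $o_K\succeq o$ for every unlisted feasible $o$. If $|F|<K$, it lists all of $F$ in order. To produce such a list, we use the binary partition scheme of Hamacher and Queyranne [16]. The *runner-up* of a set is its second-best element for $>_n$.

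**Algorithm 2: Elicit**

```
T_0(τ) ← the lexicographically greatest element of F_τ, for every index τ
for j = 1, ..., n do
    T_j ← entrywise maximum, for >_j, of the catalogues
          Restrict(T_{j-1}, >_{j-1}, X_j = a), over all values a
create the single cell F, with catalogue T_n; output its best object
while fewer than K objects are output and some cell has a runner-up do
    choose the cell with the greatest runner-up z'; output z'
    choose a variable V on which z' differs from the best object of the cell
    split the cell into its parts with V = z'[V] and with V ≠ z'[V]
    compute their catalogues by Restrict and merging
```

**Theorem 1.** *If the problem has width at most $t$, then Elicit outputs a top-$K$ list. It asks*
$$O\big((nd)^{t+2}+Kd\,(nd)^{t+1}\big)$$
*comparisons, all between feasible objects. For fixed $t$, its running time is polynomial in $n$, $d$, $K$ and the size of the constraints.*

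*Proof.* Let $\Gamma$ be an independence graph of treewidth at most $t$. A lexicographic comparison of $a\sigma b$ with $a'\sigma b$, on any list of variables, does not depend on $b$. So $\Gamma$ is an independence graph for every $>_j$, and we use the same smooth tree decomposition for all these orders.

The graph of the constraints is a subgraph of $\Gamma$, so it has treewidth at most $t$. Whether a partial assignment has a feasible extension can therefore be decided in polynomial time [5, 13]. Fixing the variables greedily computes $T_0$, which is exact for $(F,>_0)$.

Assume that $T_{j-1}$ is exact for $(F,>_{j-1})$. By Proposition 1, the call for the value $a$ returns an exact catalogue for $(F_{X_j=a},>_{j-1})$. The orders $>_{j-1}$ and $>_j$ coincide on objects which agree on $X_j$. So this catalogue is also exact for $(F_{X_j=a},>_j)$. Merging over all values $a$ shows that $T_j$ is exact for $(F,>_j)$. We thus obtain an exact catalogue for $(F,>_n)$ after at most $nd$ calls to Restrict, that is, with $O((nd)^{t+2})$ comparisons.

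An exact catalogue $T$ for a cell reveals its best object $z$ and its runner-up $z'$. Indeed, $z=T(z[C])$ for any bag $C$, so $z$ is the greatest entry. If $C$ contains a variable on which $z$ and $z'$ differ, then $T(z'[C])=z'$. So $z'$ is the greatest entry other than $z$.

We now show by induction that after $k$ outputs:

- $F$ is partitioned into $k$ cells, each defined by unary constraints and equipped with an exact catalogue;
- the outputs are the $k$ greatest objects for $>_n$, and they are the best objects of the $k$ cells.

This holds for $k=1$. If it holds for $k$, then the next object for $>_n$ is the greatest runner-up $z'$. After the split, $z'$ is best in one part, and the former best object is best in the other. Calling Restrict once for each value of $V$ and merging gives exact catalogues for both parts.

Each split costs $O(d(nd)^{t+1})$ comparisons, including the scan of the two new catalogues. Keeping the runners-up in a heap adds $O(n\log d)$ comparisons per output, since there are at most $d^n$ cells. All the other operations take polynomial time. □

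No assumption is made on the magnitude or the precision of the utility values. If each answer is independently correct with probability at least $2/3$, then repeating each question a logarithmic number of times gives the same output with high probability.

Theorem 1 also applies when the objective is known. Any polynomial-time computable function whose *ranking* has bounded width can be maximized in polynomial time, however densely its variables interact numerically.

### 4.2 Learning to Answer Requests

We now use Elicit to choose the examples given to the learner of [2]. The resulting model answers future top-$K$ requests exactly, with high probability, although its own treewidth may be large.

Let the target ranking $\succeq^*$ on $\chi$ be induced by a GAI-decomposition of treewidth at most $t$. A *request* is a satisfiable set of constraints which, together with $\succeq^*$, has width at most $t$. For instance, every partial assignment is a request. Requests are drawn from a fixed, unknown distribution.

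**Theorem 2.** *For fixed $t$, there is a polynomial-time learner which, given $K$ and $\varepsilon,\delta\in(0,1)$, draws*
$$m=O\Big(\frac{(nd)^{t+1}\,n\log d+\log(1/\delta)}{\varepsilon}\Big)$$
*requests, asks polynomially many comparisons, and outputs a GAI-decomposition $\hat u$ of degree at most $t+1$. With probability at least $1-\delta$, the output has the following property: on a fresh request, Elicit run with $\hat u$ in place of the user returns a top-$K$ list for $\succeq^*$ with probability at least $1-\varepsilon$.*

*Proof.* The learner runs Elicit with the user on each of the $m$ requests. As in [2], it then solves a linear program whose unknowns are the $N\le(nd)^{t+1}$ entries of all tables on $t+1$ variables. Each tie gives an equation, and each strict answer gives an inequality with margin 1. A positive multiple of the target utility is feasible. Let $\hat u$ be any solution.

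The ranking induced by such tables is determined by the signs of $H\le d^{2n}$ linear forms in $N$ unknowns. By the standard bound on the number of faces of a hyperplane arrangement, there are at most $\sum_{i\le N}2^i\binom Hi\le(2H+1)^N$ such rankings.

Say that a ranking *passes* a request if it agrees with $\succeq^*$ on all the comparisons which Elicit asks the user for that request. Since Elicit is deterministic, it then has the same run, and the same output, with that ranking as with the user.

The ranking of $\hat u$ passes all $m$ training requests. We conclude by the Occam argument [4]. The probability that some ranking with failure probability above $\varepsilon$ passes all of them is at most $(2H+1)^Ne^{-\varepsilon m}$. This is at most $\delta$ for the stated $m$. □

The error $\varepsilon$ cannot be removed, as the next example shows.

**Example 2.** *Take Boolean variables, write $o_i$ for $o[X_i]$, and let $\Delta$ denote Hamming distance. For $z\in\{0,1\}^{n-1}$, let*
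$$u_z(o)=2n\sum_{i<n}2^io_i+o_n\big(1-2\Delta(o_1\dots o_{n-1},z)\big).$$
*This is a decomposition whose graph is a star. Its ranking differs from a fixed additive ranking on the single pair $\{z0,z1\}$. Hence exponentially many comparisons are needed to identify the ranking, to test it for independence, or to be able to answer all requests without the user.*

## 5 LOWER BOUNDS

Consider Boolean variables, no constraints, and fixed $t$. If the graph is known, variable elimination finds the best object with $O(n)$ comparisons. If the graph is unknown but utility *values* can be queried, then $O(n\log n)$ randomized queries recover the whole function [8], since it has $O(n)$ nonzero Fourier coefficients. We show that when both the graph and the values are hidden, $t$ must appear in the exponent.

**Theorem 3.** *Consider a randomized algorithm, with unlimited running time, which asks at most $q$ comparisons.*

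*(a) On Boolean variables without constraints, there is a GAI-decomposition of treewidth at most $t$ for which it finds a best object with probability at most $(2q+1)/\binom nt$.*

*(b) For $t\ge2$, on domains of size $2t+3$ with constraints of arity at most 2, there is a GAI-induced problem of width at most $t$ for which this probability is at most $(2q+1)/\binom n{t+1}$.*

*Proof.* In each case we exhibit $M$ admissible rankings, each obtained from one admissible base ranking by moving a different object strictly to the top. This suffices. Indeed, fix the random bits and run the algorithm on the base ranking. At most $2q+1$ objects are compared or output. If the moved object is not among them, the run is unchanged and its output is wrong. So the average success probability over the $M$ rankings is at most $(2q+1)/M$.

(a) The base ranking prefers smaller values of $v(o)=\sum_j2^{j-1}o_j$. For a set $S$ of $t$ positions, let $1_S$ be its indicator vector, and define
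$$g(o)=\sum_{j\notin S}2^{j-1}o_j\prod_{i\in S,\ i>j}o_i,\qquad h(o)=\Big(\sum_{j\notin S}o_j-1\Big)\prod_{i\in S}o_i,$$
$$c(o)=v(o)+2^n\big(n\,g(o)+h(o)\big).$$
Every monomial of $c$ has its variables in $S\cup\{j\}$ for some $j\notin S$. These sets are the bags of a tree decomposition, so the utility $-c$ has treewidth at most $t$. We show that it induces the base ranking with $1_S$ moved to the top.

First, $c(1_S)=v(1_S)-2^n<0$. Every other object has $g(o)\geq0$ and $0\le h(o)\le n$, and hence $c(o)\ge0$.

Now let $o,o'\ne1_S$ satisfy $v(o)<v(o')$. Let $j$ be the highest position at which they differ, so that $o_j=0$ and $o'_j=1$. The terms of $g$ with index above $j$ are equal at $o$ and $o'$. There are two cases.

- Some $i\in S$ with $i\ge j$ has $o_i=0$. Then $h(o)=0$, and the terms of $g(o)$ with index at most $j$ vanish. So $g(o)\le g(o')$ and $h(o)\le h(o')$.
- There is no such $i$. Then $j\notin S$, and both objects equal 1 at all positions of $S$ above $j$. So $g(o')-g(o)\ge2^{j-1}-(2^{j-1}-1)=1$, while $h(o')-h(o)\ge-n$.

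In both cases $ng(o)+h(o)\le ng(o')+h(o')$, so $c(o)<c(o')$. This gives $M=\binom nt$.

(b) Take the domain $\{0,\dots,2t+2\}$ and the constraints
$$\lfloor X_1/2\rfloor=0,\qquad \lfloor X_{j+1}/2\rfloor=\lceil X_j/2\rceil\ \ (j<n),\qquad\lceil X_n/2\rceil=t+1.$$
They state that $\lfloor X_j/2\rfloor$ counts the odd values before position $j$, and that there are $t+1$ odd values in all. So there is exactly one feasible object for each set $S$ of $t+1$ positions holding the odd values.

The base ranking is total indifference. For each $S$, take the single table on $S$ which equals 1 if all its variables are odd, and 0 otherwise. It moves the object of $S$ to the top.

The path $X_1,\dots,X_n$ together with a clique on $S$ is an independence graph. The vertices outside $S$ can be eliminated one at a time, each having at most two neighbours when it is eliminated. This leaves a clique on $t+1$ vertices, so the treewidth is $t$. This gives $M=\binom n{t+1}$. □

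Thus, for fixed $t\ge2$ and fixed $d\ge 2t+3$, the number of comparisons with which Elicit finds a best object is optimal within a factor $O(n)$. Without constraints, it is optimal within a factor $O(n^2)$.

## 6 MINIMIZING GAI-DECOMPOSITIONS

One might hope to obtain Theorem 1 by learning a decomposition of small treewidth and then applying dynamic programming. We show that the first step is intractable. The source of the difficulty is a phenomenon observed in [2]: one ranking can have several incomparable minimal structures.

**Example 3.** *On Boolean variables $p,r,r'$, the utilities*
$$8p+3(r+r')+(2p-1)r\qquad\text{and}\qquad 8p+3(r+r')-(2p-1)r'$$
*induce the same ranking. The first has the single edge $pr$, and the second has the single edge $pr'$. One of these edges is needed, because $p$ determines whether $r$ alone is better than $r'$ alone.*

Kaznatcheev, Cohen and Jeavons [20] proved a related NP-hardness result for a weaker equivalence, which preserves only the comparisons between objects differing in one variable. In their setting the minimal graph is unique. Here we combine many choices like that of Example 3 to obtain a nearly maximal gap.

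**Definition 4 (switch system).** *A* switch system *consists of a set of* ports *and a nonempty list of* switches *$(p,Q,Q')$. Here $p$ is a port, and $Q,Q'$ are disjoint nonempty sets of other ports. A* setting *selects $Q$ or $Q'$ in each switch. Its* port graph *is the multigraph with one edge $pq$ for each switch and each port $q$ of the selected set.*

We use one Boolean variable for each port. We add two variables $r_{sq},h_{sq}$ for each switch $s=(p,Q,Q')$ and each $q\in Q\cup Q'$. The *expanded graph* of a setting has the edges $\{q,h_{sq}\}$ and $\{h_{sq},r_{sq}\}$ for all such $s,q$, and the edge $\{p,r_{sq}\}$ when $q$ is selected in $s$. It is obtained from the port graph by subdividing each edge twice and adding pendant paths.

An *example* is a pair of objects together with their relative order, as in [2].

**Lemma 2.** *Given a switch system, one can compute in polynomial time a decomposition of degree 2, inducing a ranking $\succeq$, and a set $E$ of examples of $\succeq$, such that:*

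*(a) for every setting, $\succeq$ is induced by a decomposition whose graph is the expanded graph of that setting;*

*(b) the graph of every decomposition consistent with $E$, of any degree, contains the expanded graph of some setting, and such a setting can be found in polynomial time.*

*Proof.* For $s=(p,Q,Q')$, let $a_s=\sum_{q\in Q}r_{sq}$ and $a'_s=\sum_{q\in Q'}r_{sq}$. Rank the objects lexicographically by the following keys $\kappa_1,\dots,\kappa_L$, larger values being better:

1. the value of each port;
2. for each switch $s$, the key $a_s+a'_s$, followed by the key $(2p-1)a_s$;
3. for each variable $h_{sq}$, the key $h_{sq}(2r_{sq}+2q-3)$.

Each key has degree at most 2 and takes integer values in $[-n,n]$. Hence $\sum_i(2n+1)^{L-i}\kappa_i$ is a decomposition of degree 2 which induces this ranking.

(a) The graph of this decomposition is the expanded graph of the setting which always selects $Q$. Replacing the key $(2p-1)a_s$ with $-(2p-1)a'_s$ selects $Q'$ in $s$ instead. The two keys differ by $(2p-1)(a_s+a'_s)$, which is a function of earlier keys. So the ranking is unchanged.

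(b) Write $[\,\cdots]$ for the object in which exactly the listed variables equal 1. For each pair $r=r_{sq}$, $h=h_{sq}$, put in $E$ the examples
$$[r,q,h]\succ[r,q],\qquad[q]\succ[q,h],\qquad[r]\succ[r,h].$$
In a consistent decomposition, the effect of changing $h$ depends on both $r$ and $q$. So $h$ is adjacent to both.

For each switch $s=(p,Q,Q')$ and all $q\in Q$, $q'\in Q'$, add the examples
$$[p,r_{sq}]\succ[p,r_{sq'}],\qquad[r_{sq'}]\succ[r_{sq}].$$
If $p$ shared a table with neither $r_{sq}$ nor $r_{sq'}$, we would have $u([p,r_{sq}])-u([p,r_{sq'}])=u([r_{sq}])-u([r_{sq'}])$, which contradicts these examples. Since this holds for all $q$ and $q'$, the variable $p$ is adjacent to all $r_{sq}$ with $q\in Q$, or to all $r_{sq'}$ with $q'\in Q'$. Selecting such a side in each switch gives the setting. □

**Theorem 4.** *Fix $\eta\in(0,1)$, and consider Boolean variables.*

*(a) Given an explicit decomposition of degree 2, it is NP-hard to distinguish the case where its ranking is induced by a decomposition whose graph is a forest from the case where all decompositions inducing it have treewidth above $n^{1-\eta}$.*

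*(b) Unless NP = RP, no polynomial-time algorithm PAC-learns the rankings of treewidth 1 using decompositions of treewidth at most $n^{1-\eta}$, even if it may ask arbitrary comparisons.*

*Proof.* Let $\varphi$ be a CNF formula with $m$ clauses of three literals each. We may assume that each propositional variable occurs with both signs.

We first build a gadget with two terminal ports $p_0,p_1$. For each clause $c$, it has a port $z_c$, and ports $y_{c1},y_{c2},y_{c3}$ for the three literal occurrences. Its switches are as follows.

- For each propositional variable, there is a switch $(p_0,Q,Q')$, where $Q$ holds the ports of its negative occurrences and $Q'$ those of its positive occurrences. We read the selection of $Q$ as the value *true*. Thus $p_0$ is joined exactly to the ports of the false literals.
- For each clause $c$, there are switches $(p_1,\{y_{c1}\},\{z_c\})$ and $(z_c,\{y_{c2}\},\{y_{c3}\})$.

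Every setting connects $p_1$ to some literal port of each clause. So if its truth assignment falsifies $\varphi$, the port graph has a path from $p_0$ to $p_1$.

Conversely, take a satisfying assignment, and choose a true literal $y_{ci}$ in each clause. In the two switches of the clause, select $y_{c1}$ and $y_{c2}$ if $i=1$, and select $z_c$ and $y_{ci}$ otherwise. The component of $p_1$ then consists of paths of length 1 or 2, which share only $p_1$ and end at true literals. The component of $p_0$ is a star, possibly with further pendant vertices. All other components have at most one edge. So the port graph is a forest in which the terminals are disconnected.

Now let $H$ be a bounded-degree expander on $N$ vertices. Such graphs can be constructed in polynomial time for all large perfect squares $N$ [18]. They have treewidth at least $c_0N$, for a constant $c_0>0$ [15]. Replace each edge of $H$ with a fresh copy of the gadget, whose terminals are the ends of that edge. Apply Lemma 2 to the resulting system. It has $n\le c_1Nm$ variables, for a constant $c_1$. We choose $N$ polynomial in $m$ and large enough that $c_0N>(c_1Nm)^{1-\eta}$.

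If $\varphi$ is satisfiable, use the above setting in every copy. The port graph is then a forest, and so is the expanded graph. By Lemma 2(a), the ranking is induced by a decomposition whose graph is a forest.

Now take any decomposition which is consistent with $E$ and has treewidth at most $n^{1-\eta}$. Its graph contains no subdivision of $H$. Hence, in the setting given by Lemma 2(b), some copy of the gadget has no path between its terminals. The truth assignment of that copy satisfies $\varphi$. This proves (a).

For (b), run the learner, within its time bound, on the uniform distribution over $E$, with error $1/(2|E|)$ and confidence $2/3$. Answer its comparisons from the explicit decomposition. If $\varphi$ is satisfiable, then with probability at least $2/3$ the output is consistent with $E$ and has treewidth at most $n^{1-\eta}$. In that case it yields a satisfying assignment as above. Accepting only when such an assignment is found and verified places 3-SAT in RP. □

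## 7 CONCLUSION

We have shown that the existence of a GAI-decomposition of bounded treewidth is enough to find a user's best objects in polynomial time from comparisons alone. The number of comparisons needed is $n^{t+O(1)}$, and the coefficient of $t$ cannot be lowered. By contrast, identifying the whole ranking takes exponentially many comparisons, and finding a simple decomposition of it is NP-hard. A model learnt by the linear program of [2] can still answer almost all top-$K$ requests exactly, provided that Elicit chooses its examples and is used to query it.

The exact exponent remains open. It lies between $t$ and $t+2$ without constraints, and between $t+1$ and $t+2$ in the constrained setting of Theorem 3(b).

These numbers of questions are too large for a short session with a human user, and Theorem 3 shows that further assumptions are needed to remove $t$ from the exponent. The rankings of Theorem 3(a) use variables which interact with all the others. So a natural question is whether, without constraints, a bound on the number of neighbours of each variable gives an exponent independent of $t$. Another is whether a near-optimal object can be found efficiently when the user answers arbitrarily on objects of almost equal utility, since Lemma 1 relies on exact optima.
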